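# Approximating the influence with κ-grouping constraint for fixed κ in submodular threshold models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Social networks; Group buying; Approximation algorithms; Rare events

**Abstract.** The κ-grouping joining influence maximization problem (κ-GJIM) asks for $k$ seeds that maximize the expected number of influenced users lying in groups of size at least κ. Rao et al. studied it under independent cascade, with a sample bound that can be exponential and an approximation guarantee that depends on the solution found. We study it in all monotone submodular threshold models with $n$ nodes, given by value oracles. For fixed κ, we give a fully polynomial randomized scheme that estimates the objective with relative error, however small its value. For fixed κ and $\kappa\le r\le k$, we give a randomized algorithm with ratio $\Omega((r/k)^{\kappa-1})$ and running time polynomial in $n^r$ and the input precision. Under the Strongish Planted Clique Hypothesis, this ratio needs an exponent of order $r$, even for independent cascade. When κ is part of the input, both estimation and approximate maximization are NP-hard, and W[1]-hard with parameter κ.

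## 1. Introduction

In online group buying, a discount is granted only when enough customers order together. A campaign for such a discount gains nothing from a user who receives the offer but finds no partners. Rao et al. [17] modeled this by letting influenced users form connected groups in a second graph, the labeled-faith graph. Their objective $\sigma_\kappa(S)$ is the expected number of users in groups of size at least κ, when the cascade starts from the seeds $S$.

They showed that maximizing $\sigma_\kappa$ is NP-hard and that it is not submodular. Their main guarantees, Theorems 6 and 7 of [17], concern a sampling method for the independent cascade (IC) model, and leave three gaps.

First, the number of samples is proportional to the total size τ of all potential groups with at least κ members. This is exponential already for one large clique.

Second, the proof adds κ to the objective, so the error it controls is $\epsilon(\sigma_\kappa+\kappa)$. Plain simulation also achieves this error, with $O(n/(\kappa\epsilon^2))$ runs. Neither method gives a relative estimate when groups form rarely.

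Third, the approximation ratio is the unknown ratio of the chosen solution on the sample, and no lower bound on it is given.

We close these gaps for every fixed κ. Our algorithms work in all monotone submodular threshold models, which include IC, linear threshold (LT) and triggering models. Our contributions are as follows.

1. We prove that the losses from deleting single seeds add up to at most κ times the joint gain of those seeds (Theorem 3). This inequality replaces submodularity in both algorithms.

2. For fixed κ, we estimate $\sigma_\kappa(S)$ with relative error $\epsilon$ in randomized polynomial time, for every seed set and every faith graph (Theorem 4).

3. For $\kappa\le r\le k$, we obtain the ratio $\frac14e^{-\kappa}(r/k)^{\kappa-1}$ in randomized time polynomial in $n^r$ and the input precision (Theorem 5).

4. We prove two lower bounds that hold already for IC. The exponent of the running time must grow with κ unless W[1] has randomized fixed-parameter algorithms (Theorem 1). Under the Strongish Planted Clique Hypothesis, for fixed $\kappa\ge2$, the exponent must be of order $r$ for the ratio above (Theorem 2). Under that hypothesis, $k^{1-\kappa}$ is thus the best order achievable in polynomial time.

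Section 2 reviews related work and Section 3 gives the model. Section 4 formulates the problem and proves its hardness and the structural inequality. Section 5 treats estimation, Section 6 treats seed selection, and Section 7 concludes.

## 2. Related work

We review work on the optimization problem first, and then work on estimation.

Kempe et al. [11] introduced influence maximization and the general threshold model. Mossel and Roch [14] proved that submodular threshold functions give a submodular spread. Our Lemma 2 is their coupling, and Theorem 3 applies it to a non-submodular payoff. Inequalities of the form of Theorem 3 are called self-bounding [2].

Zhu et al. [18] and Nguyen et al. [16] studied objectives in which the groups are listed in advance. The closest algorithm is that of [16], whose ratio under IC has order $k^{1-d}$ for group thresholds bounded by a constant $d$. The accompanying hardness result assumes the Exponential Time Hypothesis, which has since been refuted (see [12]). Our algorithm handles groups that form during the process, needs no live-edge description, and gives the whole trade-off between time and ratio. Greedy selection in blocks is an established technique [15,3]. Our matching lower bound is derived from the densest subgraph instances of Manurangsi et al. [13].

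Under IC, the activation probability of one node is a two-terminal reliability. Feng and Guo [7] approximated it with relative error on acyclic graphs, and Feng, Fu and Guo [6] did so on all graphs. Chen and Liu [4] gave another algorithm, which also covers disjoint linkages. These results concern independent edges and do not cover group formation in threshold models. Our estimator combines splitting and Russian roulette [10,1] with weights learned by annealing [9]. Annealing was used for reliability in the first version of [6]. Theorem 3 is what lets a table of polynomial size guide our estimator.

## 3. Model

Let $V$ be the set of users, with $n=|V|\ge2$.

### 3.1. Grouping

Let $F$ be the graph on $V$ consisting of the faith edges whose ends have the same label. Unlabeled users are isolated in $F$.

**Definition 1.** A node $v\in X\subseteq V$ is a **joiner** of $X$ if its component in $F[X]$ has at least κ nodes. Let $y(X)$ be the number of joiners of $X$. A **certificate** for $v$ is a set of κ nodes of $X$ that contains $v$ and is connected in $F$.

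The function $y$ is nondecreasing, and a node is a joiner exactly when it has a certificate. By Theorem 1 of [17], $y(X)$ is the number of users who group successfully when $X$ is influenced.

### 3.2. Diffusion

**Definition 2.** In a **submodular threshold model**, each node $v$ has a nondecreasing submodular function $f_v:2^{V\setminus\{v\}}\to[0,1]$ with $f_v(\emptyset)=0$. The thresholds $\theta_v$ are independent and uniform on $(0,1]$. A set $X$ is **closed** if $f_v(X)<\theta_v$ for all $v\notin X$. The **cascade** $R(S)$ is the smallest closed set containing $S$.

Equivalently, starting from $S$, we activate in any order the nodes whose thresholds are met. IC is the case $f_v(X)=1-\prod_{u\in X}(1-p_{uv})$, and LT is the case of additive $f_v$ [11].

We access each $f_v$ through a value oracle. Its answers are rationals with numerators and denominators of at most $L$ bits, so positive values are at least $2^{-L}$. For IC and LT, $L$ is polynomial in the input length. Algorithms may toss coins with rational bias.

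We use three facts that follow from the definition.

- **(P1)** $R(S)$ grows with $S$ and shrinks as thresholds increase. If $U\subseteq R(S)$, then $R(U)\subseteq R(S)$.
- **(P2)** If $S\subseteq W\subseteq R(S)$, then $R(S\cup D)=R(W\cup D)$ for every $D$. For fixed $W$, the latter depends only on the thresholds outside $W$.
- **(P3)** Let $S_1\subseteq S_2$. Conditional on $R(S_1)=X_1$ and $R(S_2)=X_2$, the thresholds of the nodes $v\notin X_2$ are independent and uniform on $(f_v(X_2),1]$.

For (P3), the conditioning event is the intersection of an event on the thresholds in $X_2$ with the events $\theta_v>f_v(X_2)$ for $v\notin X_2$.

## 4. Problem formulation

**Definition 3 (κ-GJIM [17]).** Let $\sigma(S)=\sigma_\kappa(S)=E[y(R(S))]$. Given $k\le n$, find a set $S$ of size $k$ that maximizes $\sigma(S)$. We write $\mathrm{OPT}$ for the maximum.

We first show why κ has to be fixed.

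**Theorem 1.** *Let κ be part of the input and let $c$ be a fixed positive integer. The following tasks are NP-hard, and W[1]-hard with parameter κ:*

*(i) approximating $\sigma(S)$ within a factor $2^{n^c}$, for a single seed;*

*(ii) deciding whether $\mathrm{OPT}>0$.*

*Both hold under IC when $F$ consists of a tree of depth two and isolated nodes.*

**Proof.** We reduce from Multicolored Clique. Given a graph Γ properly colored with $h\ge3$ colors, it asks for an $h$-clique. It is NP-hard, and W[1]-hard with parameter $h$ [5]. Put $b=\binom h2$ and $\kappa=1+4b(h-2)$. We may assume that Γ has at least $b$ edges.

Create a center $s$ and a node $z_e$ for each edge $e$ of Γ. For each vertex $a$ and each ordered pair $(j,j')$ of distinct colors other than that of $a$, create an inner node $u_{a,j,j'}$ and an outer node $u'_{a,j,j'}$. In $F$, join each inner node to $s$ and to its outer node.

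Whenever $e=\{a,a'\}$ and $a'$ has color $j$, let $z_e$ activate all nodes $u_{a,j,\cdot}$ and $u'_{a,\cdot,j}$ with probability 1. This is done for both ends of $e$.

Suppose that $s$ is active, and that the active nodes $z_e$ correspond to an edge set $E'$. Let $d_a\le h-1$ be the number of colors among the neighbors of $a$ in $E'$. The active component of $s$ has size
$$1+\sum_a\big(d_a(h-2)+d_a(d_a-1)\big)\le1+2(h-2)\sum_ad_a\le1+4|E'|(h-2),\tag{1}$$
and all other active components are single nodes.

If $|E'|\le b$, reaching size κ requires $|E'|=b$, $\sum_ad_a=2b$, and $d_a\in\{0,h-1\}$ for all $a$. Then $E'$ has $b$ edges on exactly $h$ vertices, so it is a clique. Conversely, the edges of an $h$-clique give size κ.

For (i), add the influence edges $s\to z_e$ with probability $p=2^{-2n^c-1}n^{-b-2}$, which has polynomially many bits. If Γ has an $h$-clique, then $\sigma(\{s\})\ge p^b$. Otherwise a group needs at least $b+1$ of these edges to succeed, so
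$$\sigma(\{s\})\le n(np)^{b+1}=2^{-2n^c-1}p^b.$$

For (ii), omit these edges and set $k=b+1$. A group can form only if $s$ is a seed. An inner or outer seed adds at most $2<4(h-2)$ nodes to the component of $s$. By (1), all $b$ other seeds must be nodes $z_e$. Hence $\mathrm{OPT}>0$ exactly when Γ has an $h$-clique. □

For fixed κ we use the **Strongish Planted Clique Hypothesis (SPCH)** [13]. It asserts that there is $\alpha\in(0,1/2)$ for which no algorithm with running time $m^{o(\log m)}$ does both of the following:

- accepts $G(m,1/2)$ with a planted clique of size $\lceil m^\alpha\rceil$ with probability at least $2/3$;
- accepts $G(m,1/2)$ with probability at most $1/3$.

**Lemma 1 ([13], Lemmas 4 and 5).** *Let $20\le k\le\ell$ and $k\ell\le m^{0.99\alpha}$. A randomized reduction maps an $m$-vertex graph $G$, in time $m^{O(\ell)}$, to a graph $G'$ with $\lceil10km^{(1-\alpha)\ell}\rceil$ vertices such that:*

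*(i) If $G$ has a clique of size $\lceil m^\alpha\rceil$, then $G'$ has a $k$-clique with probability at least $0.9$.*

*(ii) If $G\sim G(m,1/2)$, then with probability at least $0.9$, every subgraph of $G'$ on $j\le k$ vertices has at most $Dj$ edges, where $D=10^7\log m/(\ell\alpha^2)$.*

**Theorem 2.** *Assume SPCH, and fix $\kappa\ge2$ and $c>0$. Let φ and $r$ be computable functions with $1\le r(k)\le k$ and $r(k)\to\infty$. No randomized algorithm with running time $\varphi(k)n^{o(r(k))}$ attains the ratio $c(r(k)/k)^{\kappa-1}$ with probability at least $2/3$. This holds under IC with all probabilities equal to 1 and $F$ a disjoint union of cliques.*

**Proof.** Given $G$ on $m$ vertices, choose $k=k(m)\to\infty$ slowly enough that $k^2\le\log m$, $\varphi(k)\le m$, and both $k$ and $r=r(k)$ are computable in polynomial time. Set $\ell=\lceil A\log m/r\rceil$ for a constant $A\ge1$. Lemma 1 applies for large $m$. It gives $2D\le\beta r$, where $\beta=2\cdot10^7/(A\alpha^2)$.

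Take the vertices of $G'$ as nodes isolated in $F$. For each κ-clique $Q$ of $G'$, add the nodes $(Q,a)$ for $a\in Q$, and make them a clique of $F$. Let $a$ activate $(Q,a)$ with probability 1. The budget is $k$.

The objective of this instance can be computed exactly. Hence three repetitions raise the success probability of the supposed algorithm above $0.9$. In case (i) of Lemma 1, $\mathrm{OPT}\ge\kappa\binom k\kappa\ge\kappa^{1-\kappa}k^\kappa$. A successful run therefore finds a value of at least
$$c\kappa^{1-\kappa}kr^{\kappa-1}.\tag{2}$$

In case (ii), any set of at most $k$ vertices of $G'$ can be ordered so that each has at most $2D$ later neighbors in the set. It therefore contains at most $k(2D)^{\kappa-1}$ cliques of size κ. At most $k$ further groups contain a seed of the form $(Q,a)$. Thus
$$\mathrm{OPT}\le\kappa k\big(1+(\beta r)^{\kappa-1}\big).$$
This is smaller than (2) for a large constant $A$ and all large $m$.

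Accept if the value found is at least (2). The acceptance probabilities in the two cases are at least $0.81$ and at most $0.1$. The instance has $m^{O(\log m/r)}$ nodes, so the total time is $m^{o(\log m)}$. This contradicts SPCH. □

We now turn to the property that replaces submodularity. The next lemma is the coupling of Mossel and Roch [14], which we prove in the form we need.

**Lemma 2.** *Let $S_1\subseteq S_2\subseteq S_3$, and let $R_i=R(S_i)$ under the same thresholds. Then*
$$E\big[y\big(R_1\cup(R_3\setminus R_2)\big)\big]\le\sigma\big(S_1\cup(S_3\setminus S_2)\big).$$

**Proof.** Put $D=S_3\setminus S_2$. For $i=1,2$, let $Q_i$ be the smallest superset of $R_i\cup D$ such that
$$f_v(Q_i)-f_v(R_i)<1-\theta_v\qquad\text{for all }v\notin Q_i.\tag{3}$$
This is the cascade from $R_i\cup D$ after each threshold outside $R_i$ is replaced by $1+f_v(R_i)-\theta_v$. The replacement reflects the interval between $f_v(R_i)$ and 1, so it preserves the conditional law in (P3). By (P2), $Q_1$ has the law of $R(S_1\cup D)$, and $(R_1,R_2,Q_2)$ has the law of $(R_1,R_2,R_3)$.

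Let $P=R_2\cup Q_1$. For $v\notin P$, submodularity and the inclusion $R_1\subseteq R_2\cap Q_1$ give
$$f_v(P)-f_v(R_2)\le f_v(Q_1)-f_v(R_2\cap Q_1)\le f_v(Q_1)-f_v(R_1)<1-\theta_v.$$
So $P$ contains $R_2\cup D$ and satisfies (3) for $i=2$. Hence $Q_2\subseteq P$, and therefore $R_1\cup(Q_2\setminus R_2)\subseteq Q_1$. Apply $y$ and take expectations. □

**Theorem 3.** *In every submodular threshold model, all sets $S,W\subseteq V$ satisfy*
$$\sum_{w\in W}\Big(\sigma(S\cup W)-\sigma\big(S\cup(W\setminus\{w\})\big)\Big)\le\kappa\big(\sigma(S\cup W)-\sigma(S)\big).\tag{4}$$
*Consequently, if $\kappa\le r\le|W|$ and $T$ is a uniformly random $r$-subset of $W$, then*
$$E[\sigma(S\cup T)]-\sigma(S)\ge\frac{\binom r\kappa}{\binom{|W|}\kappa}\big(\sigma(S\cup W)-\sigma(S)\big).\tag{5}$$

**Proof.** Write $W=\{w_1,\dots,w_b\}$. Put $X_i=R(S\cup\{w_1,\dots,w_i\})$ and $C_i=X_i\setminus X_{i-1}$. The sets $X_0,C_1,\dots,C_b$ partition $X_b$.

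Apply Lemma 2 to $S\cup\{w_1,\dots,w_{i-1}\}$, $S\cup\{w_1,\dots,w_i\}$ and $S\cup W$. It gives
$$E[y(X_b\setminus C_i)]\le\sigma\big(S\cup(W\setminus\{w_i\})\big).$$

A joiner of $X_0$ is a joiner of every $X_b\setminus C_i$. For any other joiner of $X_b$, fix a certificate. The certificate meets at most κ of the sets $C_i$, so this joiner is lost for at most κ indices $i$. Thus
$$\sum_{i=1}^b\big(y(X_b)-y(X_b\setminus C_i)\big)\le\kappa\big(y(X_b)-y(X_0)\big).$$
Taking expectations proves (4).

Let $\mu_j$ be the mean of $\sigma(S\cup T)-\sigma(S)$ over the $j$-subsets $T$ of $W$. Averaging (4) over these subsets gives $j(\mu_j-\mu_{j-1})\le\kappa\mu_j$. Hence
$$\mu_r\ge\mu_b\prod_{j=r+1}^b\frac{j-\kappa}{j}=\mu_b\binom r\kappa\Big/\binom b\kappa,$$
which is (5). □

The constant κ in (4) is best possible. Equality holds when there is no influence, $S=\emptyset$, and $W$ is a connected set of κ nodes. For $\kappa=1$ and $|W|=2$, inequality (4) is submodularity.

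## 5. Estimation for the objective

Let $\mathcal U$ be the family of all sets of at most κ nodes, and let $M=|\mathcal U|\le(n+1)^\kappa$. We keep a rough value for each member of $\mathcal U$. These values tell us how much simulation effort to spend on each partial cascade.

**Definition 4.** A table $g:\mathcal U\to\mathbb Q$ is **valid** if $\sigma(U)\le g(U)\le8\sigma(U)$ for all $U\in\mathcal U$. Its **guide** is
$$H(W)=M\max\{g(U):U\in\mathcal U,\ U\subseteq W\}.$$

We use Harris's inequality [8]: two bounded nonincreasing functions $\Phi,\Psi$ of independent real random variables satisfy $E[\Phi\Psi]\ge E[\Phi]E[\Psi]$.

**Lemma 3.** *For a valid table and all sets $W$ and $S$,*
$$\sigma(W)\le H(W)\le8M\sigma(W)\qquad\text{and}\qquad E[H(R(S))]\le8M^2\sigma(S).$$

**Proof.** If $|W|\ge\kappa$, apply (5) with $S=\emptyset$ and $r=\kappa$. It gives a κ-set $U\subseteq W$ with $\sigma(U)\ge\sigma(W)/M$. If $|W|<\kappa$, take $U=W$. In both cases $\sigma(W)\le H(W)$. The upper bound on $H(W)$ follows from the monotonicity of σ.

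Both $\mathbf 1[U\subseteq R(S)]$ and $y(R(U))$ are nonincreasing in the thresholds. By Harris's inequality and (P1),
$$\Pr[U\subseteq R(S)]\,\sigma(U)\le E\big[\mathbf 1[U\subseteq R(S)]\,y(R(U))\big]\le\sigma(S).$$
Therefore $E[H(R(S))]\le M\sum_{U\in\mathcal U}\Pr[U\subseteq R(S)]\,g(U)\le8M^2\sigma(S)$. □

### 5.1. The pruned cascade tree

We reveal the cascade from $S$ one test at a time. A state consists of an active set $W$ and, for each $v\notin W$, a level $c_v$ for which $\theta_v>c_v$ is known. Initially $W=S$ and all levels are 0.

A test takes the first $v\notin W$ with $f_v(W)>c_v$. It activates $v$ with probability $(f_v(W)-c_v)/(1-c_v)$, and otherwise sets $c_v=f_v(W)$. When no test is available, $W=R(S)$.

Each node is tested at most once for each value of $W$. The process is therefore a tree with at most two children per state and depth at most $d=n^2$. We omit branches of probability zero, and add idle steps so that every leaf has depth $d$.

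For a state ν of the tree, let $W_\nu$ be its active set and $P(\nu)$ its probability. Put $Z(\nu)=E[y(R(S))\mid\nu]$. Conditional on ν, the thresholds outside $W_\nu$ are independent and uniform on $(c_v,1]$, so they stochastically dominate fresh thresholds. For a valid table, (P1), (P2) and Lemma 3 give
$$Z(\nu)\le\sigma(W_\nu)\le H(W_\nu).\tag{6}$$

**Algorithm 1: Pruned cascade $(S,g,N)$.**

1. Set $a=H(S)/(8M)$. If $a=0$, return 0.
2. Give the root weight 1.
3. Proceed by depth. For each child ν of each retained state:
   - Let $x'(\nu)$ be the parent's weight times the transition probability.
   - Let $t(\nu)=a/(N\,H(W_\nu))$.
   - Independently retain ν with probability $\min\{1,x'(\nu)/t(\nu)\}$, and give it weight $x(\nu)=\max\{x'(\nu),t(\nu)\}$.
4. Return the sum of $x(\nu)y(W_\nu)$ over the retained leaves.

Step 3 is well defined, since $H(W_\nu)\ge H(S)>0$.

**Lemma 4.** *With a valid table, the output of Algorithm 1 has mean $\sigma(S)$ and variance at most $d\,\sigma(S)^2/N$. The expected number of retained states other than the root is at most $64dNM^3$.*

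**Proof.** Lemma 3 gives $a\le\sigma(S)\le8Ma$, which settles the case $a=0$. Assume $a>0$. Put $x(\nu)=0$ for states that are not retained, and $x'(\nu)=0$ for states that are not generated. Step 3 preserves conditional means, so $E[x(\nu)]=E[x'(\nu)]=P(\nu)$.

Let $Y_j$ be the sum of $x(\nu)Z(\nu)$ over the states at depth $j$. Then $Y_0=\sigma(S)$, and $Y_d$ is the output. The value $Z$ of a parent is the weighted mean of the values of its children, so
$$Y_j-Y_{j-1}=\sum_{\nu\text{ at depth }j}\big(x(\nu)-x'(\nu)\big)Z(\nu).$$
Conditional on the earlier depths, the summands are independent and have mean zero. By (6), the conditional variance of each is at most
$$x'(\nu)\,t(\nu)\,Z(\nu)^2\le\frac aN\,x'(\nu)Z(\nu).$$
Thus $(Y_j)$ is a martingale, and each increment has second moment at most $a\sigma(S)/N\le\sigma(S)^2/N$. This proves the claims on the mean and variance.

A retained state has weight at least $t(\nu)$, so ν is retained with probability at most $P(\nu)/t(\nu)$. Since $H$ is nondecreasing and $W_\nu\subseteq R(S)$, the expected number retained at any one depth is at most
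$$\frac Na\,E[H(R(S))]\le\frac{8NM^2\sigma(S)}a\le64NM^3.\qquad\square$$

### 5.2. Estimation based on the pruned tree

It remains to construct a valid table. For multipliers $\lambda_v\in\{1,2,4,\dots,2^L\}$, consider the model with functions $\min\{1,\lambda_vf_v\}$. These are again nondecreasing and submodular.

**Lemma 5.** *Suppose that one multiplier $\lambda_v\ge2$ is halved. For every $U$, the old objective σ and the new objective $\sigma'$ satisfy $\sigma(U)/2\le\sigma'(U)\le\sigma(U)$.*

**Proof.** The upper bound holds because the function at $v$ decreases. For the lower bound, condition the new model on $\theta_v\le1/2$. Its activation rule at $v$ becomes $\min\{1,\lambda_vf_v(X)\}\ge2\theta_v$, where $\lambda_v$ is the old multiplier and $2\theta_v$ is uniform on $(0,1]$. So, on an event of probability $1/2$, the new model has the law of the old one. □

**Theorem 4.** *There is a randomized algorithm that, given a submodular threshold model, $F$, κ, $S$ and $\epsilon,\delta\in(0,1)$, returns $\hat\sigma$ with*
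$$\Pr\big[|\hat\sigma-\sigma_\kappa(S)|\le\epsilon\,\sigma_\kappa(S)\big]\ge1-\delta.$$
*Its running time is polynomial in $n^\kappa$, $L$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof.** First suppose that a valid table is available. Run Algorithm 1 with $N=\lceil8d/\epsilon^2\rceil$. Abort the run, returning 0, if it retains more than $512dNM^3$ states other than the root.

By Lemma 4 and the inequalities of Chebyshev and Markov, the result has relative error at most $\epsilon$ with probability at least $3/4$. The median of $O(\log(1/\beta))$ independent runs fails with probability at most β. We use $\beta=\delta/(nLM+1)$.

To construct the table, start with all multipliers equal to $2^L$. Every function then takes only the values 0 and 1. The cascade is deterministic, and we compute the table exactly.

Now halve one multiplier at a time, reaching the given model after $nL$ steps. We maintain the invariant $\sigma(U)\le g(U)\le4\sigma(U)$ for the current model.

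After a halving, the old table is valid for the new model by Lemma 5. Use it to estimate $\sigma(U)$ in the new model, for each $U\in\mathcal U$, with relative error $1/3$. Multiply each estimate by $3/2$ and round it up to a power of two, leaving zeros unchanged. These numbers form the new table and restore the invariant. The errors do not accumulate, because Algorithm 1 is unbiased for every valid table.

Finally, use the last table to estimate $\sigma(S)$ with relative error $\epsilon$. There are $nLM+1$ estimates in total. Each fails with probability at most β when the earlier ones have succeeded, so the total failure probability is at most δ.

It remains to bound the size of the numbers. In each of these models the cascade is as large as possible when all thresholds are at most $2^{-L}$. A positive objective value therefore lies in $[2^{-nL},n]$. We may thus stop and report failure if a positive table entry leaves $[2^{-nL},4n]$. Every weight is a product of at most $d$ transition probabilities and at most one value $t(\nu)$, so it has polynomially many bits. Evaluating $H$ takes $M$ table lookups. The time bound follows. □

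The table does not depend on $S$, so it is built once and reused for later seed sets.

## 6. Algorithms

One seed may have no marginal gain, even when a large improvement is available. By (5), a block of at least κ seeds recovers a definite share of that improvement. We therefore add seeds in blocks of size $r$, where $\kappa\le r\le k$.

**Algorithm 2: Block greedy $(k,r,\epsilon,\delta)$.**

1. Set $S=\emptyset$ and $\xi=\epsilon/(2k)$.
2. Repeat $\lfloor k/r\rfloor$ times:
   - For every $r$-set $T\subseteq V$, estimate $\sigma(S\cup T)$ by Theorem 4, with relative error ξ and failure probability $\delta/(kn^r)$.
   - Add to $S$ the set $T$ with the largest estimate.
3. Extend $S$ arbitrarily to size $k$ and return it.

**Theorem 5.** *Consider any submodular threshold model. Let $\kappa\le r\le k$ and $\rho=\binom r\kappa/\binom k\kappa$. Algorithm 2 runs in time polynomial in $n^r$, $L$, $1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output satisfies*
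$$\sigma(S)\ge(1-\epsilon)\big(1-(1-\rho)^{\lfloor k/r\rfloor}\big)\mathrm{OPT}.$$
*For $\epsilon\le1/5$, this is at least $\frac14e^{-\kappa}(r/k)^{\kappa-1}\mathrm{OPT}$.*

*If $k<\kappa$, the ratio $1-\epsilon$ is attainable, with the same probability, in time polynomial in $n^\kappa$, $L$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof.** The time bound follows from Theorem 4. With probability at least $1-\delta$, all estimates are accurate, and we assume this from now on.

Let $S_i$ be the set after $i$ rounds, and apply (5) with $W$ an optimal seed set. Some $r$-set $T$ satisfies $\sigma(S_i\cup T)\ge(1-\rho)\sigma(S_i)+\rho\,\mathrm{OPT}$. Since $(1-\xi)/(1+\xi)\ge1-2\xi$,
$$\sigma(S_{i+1})\ge(1-2\xi)\big((1-\rho)\sigma(S_i)+\rho\,\mathrm{OPT}\big).$$
By induction, $\sigma(S_i)\ge(1-2\xi)^i\big(1-(1-\rho)^i\big)\mathrm{OPT}$. For $q=\lfloor k/r\rfloor$ we have $(1-2\xi)^q\ge1-\epsilon$, which proves the first bound.

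Since $\rho\le(r/k)^\kappa$, we have $q\rho\le1$, and hence $1-(1-\rho)^q\ge(1-1/e)q\rho$. Moreover,
$$q\ge\frac k{2r}\qquad\text{and}\qquad\rho\ge\frac{(r/\kappa)^\kappa\,\kappa!}{k^\kappa}\ge e^{-\kappa}\Big(\frac rk\Big)^\kappa.$$
The second bound follows from $\frac45\cdot\frac12(1-1/e)>\frac14$.

If $k<\kappa$, estimate the objective of every $k$-set with relative error $\epsilon/2$ and failure probability $\delta/n^k$, and return the best. □

When $k\ge\kappa$, a positive optimum is at least κ, since a whole group can be seeded. Plain simulation would then also suffice for seed selection. Theorem 4 is needed for smaller budgets, and for evaluating seed sets whose value is very small.

## 7. Conclusions

The κ-grouping objective satisfies a self-bounding inequality with constant κ in every submodular threshold model. For fixed κ, this gives relative-error estimation in polynomial time. It also gives the ratio $\Omega((r/k)^{\kappa-1})$ in time polynomial in $n^r$ and $L$. Under SPCH, the order of this exponent is optimal. When κ is a parameter, estimation and approximate maximization are W[1]-hard.

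The results are theoretical, and we report no experiments. Two questions remain: the best dependence of the estimation exponent on κ, and whether Theorem 2 follows from a standard worst-case assumption.
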